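\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}^{N,R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Counting Proof of the Rate of Convergence\\ for Kernel Regression on Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams can serve as predictors in nonparametric regression. Aggarwal, Nichols and Turner proved that, for diagrams with at most $N$ points in a bounded region, the kernel estimator of a Lipschitz regression function has mean squared error $O(n^{-2/(2N+2)})$. We give a short, self-contained proof. By treating the test point as one more sample point, we replace the binomial inverse moment bound, the estimate for empty balls and the integration of small ball probabilities with one counting argument. The bound holds for every sample size. The same argument proves their consistency theorem without Stone's theorem.
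\end{abstract}

\section{Introduction}

In topological data analysis, a data set is often described by its persistence diagram, which lists the scales at which homology classes appear and disappear \cite{EH}. We consider the problem of predicting a real response $Y$ from such a diagram $X$, that is, of estimating $m(x)=\E[Y\mid X=x]$ from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

Mapping diagrams into a Hilbert space distorts the distances between them \cite{CB}. Aggarwal, Nichols and Turner \cite{ANT} therefore use the estimator of Nadaraya \cite{Nadaraya} and Watson \cite{Watson}, which needs only a metric. In its simplest form, $\hat m_n(x)$ is the mean of those $Y_i$ for which $X_i$ lies within distance $h$ of $x$. Consistency of such estimators is classical in $\R^d$ \cite{DW,SS} and has been extended to metric spaces \cite{ABC,FFL}. For Lipschitz $m$ and bounded predictors in $\R^d$, the mean squared error is $O(n^{-2/(d+2)})$ at a suitable bandwidth \cite[Theorem 5.2]{GKKW}. The main theorem of \cite{ANT}, Theorem 4.3 there, gives the rate $O(n^{-2/(2N+2)})$ on the space $\D$ of diagrams with at most $N$ points and with finite coordinates in $[-R,R]$.

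The proof in \cite{ANT} follows that of Gy\"orfi, Kohler, Krzy\.zak and Walk \cite{GKKW}, which is the simplest earlier proof known to us. One fixes the test point $x$, so that the number of sample points within distance $h$ is binomial, with some success probability $q(x)$. After separating bias from variance, one needs three estimates:
\begin{enumerate}[(a)]
\item a bound on the inverse moment of a binomial variable, for the variance;
\item an exponential bound on $(1-q(x))^n$, for the event that the ball is empty;
\item a bound on the integral of $1/q(x)$ by a covering number.
\end{enumerate}
In \cite{ANT}, (a) and (c) are quoted from \cite{GKKW,ABC}, and the covering number of $\D$ is the subject of a separate theorem. Other analyses also begin with a fixed test point and use concentration inequalities in place of (a) \cite{BRT,CS}.

We do not fix the test point. Put $X_0=X$, and let $Z_j$ count the points among $X_0,\dots,X_n$ within distance $h$ of $X_j$, including $X_j$ itself. The variance and the error from an empty ball are both at most a constant times $1/Z_0$. If the space splits into $L$ cells of diameter at most $h$, then each cell contributes at most $1$ to $\sum_j 1/Z_j$. By symmetry, $\E[1/Z_0]\le L/(n+1)$. This replaces all of (a), (b) and (c).

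The ingredients of this argument have precedents. Exchanging the test point with a sample point is a device of Stone \cite{Stone}, and it is a standard way to bound nearest neighbor distances \cite[Chapter 2]{BD}. Closest in spirit is the work of Mourtada and Rosasco \cite{MR}, who use exchangeability to remove matrix concentration from the analysis of ridge regression. The inequality $\sum_j1/Z_j\le L$ is a weak form of the Caro--Wei bound \cite{Caro,Wei}, and it is also what (c) says about the empirical measure of the $n+1$ points. The bias--variance step is the usual one, and rounding diagrams to a grid appears in \cite{ANT,MV}. What we add is the observation that counting on the enlarged sample makes it unnecessary to estimate the distribution of $Z_0$ at all. We have not seen the kernel estimator treated in this way.

\subsection{Our Contributions}
\begin{enumerate}[(i)]
\item \emph{Restricted Diagram Space.} For the rate, the only geometric input is a partition of $\D$ obtained by rounding coordinates. It takes the place of the compactness and covering number theorems of \cite{ANT}.
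\item \emph{Rate of Convergence.} We prove \cite[Theorem 4.3]{ANT} in full: for every $p\in[1,\infty]$, for every distribution of $X$, and with infinite death times allowed. The bound holds for all $n\ge1$ with an explicit constant. No lemma is quoted from elsewhere.
\item \emph{Consistency.} The same count proves \cite[Theorem 4.2]{ANT}, which covers all regular kernels and general metric spaces. There is no need to generalize Stone's theorem or to verify its conditions.
\end{enumerate}

\subsection{Outline}
Section \ref{sec:background} recalls the distances between diagrams, and Section \ref{sec:finite} constructs the partition. Section \ref{sec:asymptotic} contains the counting lemma, both theorems and the proof of the rate. Consistency is proved in Appendix \ref{sec:appendix}, on which the rate does not depend.

\section{Persistence Diagrams}\label{sec:background}

We use the conventions of \cite{ANT} and refer to \cite{EH} for persistent homology. Only finite diagrams will occur.

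\begin{definition}
A finite \emph{persistence diagram} is a finite multiset of points $(s,t)$ with birth time $s\in\R$ and death time $t\in[s,\infty]$.
\end{definition}

Points are compared in the $\ell^p$ norm, where $|\infty-\infty|=0$ and $|\infty-t|=\infty$ for real $t$. We write $\|u-\Delta\|_p$ for the distance from a point $u$ to the diagonal $\Delta=\{(t,t):t\in\R\}$.

\begin{definition}
A \emph{matching} of diagrams $x$ and $x'$ is a bijection $\phi$ from part of $x$ to part of $x'$. For $p\in[1,\infty]$, its \emph{$p$-cost} is the $\ell^p$ norm of the list consisting of $\|u-\phi(u)\|_p$ for each matched $u\in x$ and $\|u-\Delta\|_p$ for each unmatched point $u$ of either diagram. The \emph{Wasserstein distance} $d_p(x,x')$ is the least $p$-cost of a matching.
\end{definition}

This distance can be infinite, and it ignores points on the diagonal. Neither feature affects our arguments, and we allow both when we speak of a metric.

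Suppose that $x=\{(t_1,t_2),\dots,(t_{2k-1},t_{2k})\}$ and $x'=\{(t'_1,t'_2),\dots,(t'_{2k-1},t'_{2k})\}$ have the same number of points. Matching these in order, and bounding the $\ell^p$ norm by the $\ell^1$ norm, gives
\begin{equation}\label{eq:match}
d_p(x,x')\le\sum_{l=1}^{2k}|t_l-t'_l|.
\end{equation}

\section{The Finite Paradigm}\label{sec:finite}

Fix a positive integer $N$, a real number $R>0$ and $p\in[1,\infty]$.

\begin{definition}[Restricted Space, \cite{ANT}]
The space $\D$ consists of the diagrams that have at most $N$ points, counted with multiplicity, and whose finite coordinates all lie in $[-R,R]$.
\end{definition}

\begin{lemma}[Rounding]\label{lem:round}
For every $h>0$, the space $(\D,d_p)$ can be partitioned into at most $(3+4RN/h)^{2N}$ cells of diameter at most $h$.
\end{lemma}

\begin{proof}
List the coordinates of each diagram, taking its points in lexicographic order. Replace each finite coordinate $t$ by the integer $\lfloor 2N(t+R)/h\rfloor\in[0,4RN/h]$, keep each $\infty$, and pad the list with blanks to length $2N$. The result is a word in an alphabet of at most $3+4RN/h$ symbols. Let a cell consist of the diagrams with a given word. Two such diagrams have equally many points, and their corresponding coordinates differ by at most $h/(2N)$. By \eqref{eq:match}, their distance is at most $h$.
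\end{proof}

\section{Asymptotic Guarantees}\label{sec:asymptotic}

\begin{definition}[Regression Setup]\label{def:setup}
Let $(M,d)$ be a metric space. The pairs $(X,Y)$, $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ in $M\times\R$, and $X$ lies almost surely in a separable set $S^*\subset M$. We assume that $Y=m(X)+\epsilon$, where $m$ is continuous, $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le\sigma^2<\infty$. We write
\[
X_0=X,\qquad \mathbf X=(X_0,\dots,X_n),\qquad \epsilon_i=Y_i-m(X_i),\qquad B=\sup_{x\in S^*}m(x)^2 .
\]
\end{definition}

This includes the setup of \cite{ANT}, where $S^*$ is a compact support and the conditional variance equals $\sigma^2$. Separability serves only to make the distances $d(X_i,X_j)$ measurable, and in $\D$ it is automatic by Lemma \ref{lem:round}. Since the pairs are independent, the errors $\epsilon_1,\dots,\epsilon_n$ are, conditionally on $\mathbf X$, centered and uncorrelated with variances at most $\sigma^2$.

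Both theorems rest on the following lemma.

\begin{lemma}[Counting]\label{lem:count}
Suppose that $S^*$ can be partitioned into at most $L$ cells of diameter at most $h$. For $0\le j\le n$, let $Z_j=\#\{i\in\{0,\dots,n\}:d(X_i,X_j)\le h\}$. Then
\[
\E\Big[\frac1{Z_0}\Big]\le\frac{L}{n+1}.
\]
\end{lemma}

\begin{proof}
If a cell contains $X_j$ for exactly $k\ge1$ indices $j$, then $Z_j\ge k$ for each of them, so together they contribute at most $1$ to $\sum_{j=0}^n1/Z_j$. This sum is therefore at most $L$ almost surely. Its $n+1$ terms have equal expectations, because the law of $\mathbf X$ is invariant under permutations.
\end{proof}

\begin{definition}[Kernel Regression Estimator]\label{def:estimator}
A measurable function $K$ on $\R$ is a \emph{regular kernel} if $b\,\one_{[-r,r]}\le K\le\one_{[-\rho,\rho]}$ for some $0<b\le1$ and $0<r\le\rho$. The \emph{naive kernel} is $\one_{[-1,1]}$. Given a bandwidth $h_n>0$, put $K_i=K(d(X_i,X)/h_n)$ and $T=\sum_{i=1}^nK_i$. The estimator is
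\[
\hat m_n(X)=\frac1T\sum_{i=1}^nK_iY_i\quad\text{if }T>0,\qquad\quad \hat m_n(X)=0\quad\text{if }T=0 .
\]
\end{definition}

Let $\mathcal C(S^*,\delta)$ be the least number of open balls of radius $\delta$, centered in $S^*$, that cover $S^*$. The next statement is \cite[Theorem 4.2]{ANT}. We prove it in Appendix \ref{sec:appendix}.

\begin{theorem}[Consistency]\label{thm:consistency}
In the setting of Definitions \ref{def:setup} and \ref{def:estimator}, let $S^*$ be compact and let $K$ be regular. If $h_n\to0$ and $\mathcal C(S^*,rh_n/2)/n\to0$, then $\E|\hat m_n(X)-m(X)|^2\to0$.
\end{theorem}

We now prove the main theorem, \cite[Theorem 4.3]{ANT}.

\begin{theorem}[Rate of Convergence]\label{thm:rate}
In the setting of Definitions \ref{def:setup} and \ref{def:estimator}, let $(M,d)=(\D,d_p)$, and assume that
\begin{enumerate}
\item $|m(x)-m(x')|\le C\,d_p(x,x')$ for some $C>0$ and all $x,x'\in\D$;
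\item $K$ is the naive kernel;
\item $h_n=n^{-1/(2N+2)}$.
\end{enumerate}
Then $B<\infty$, and for every $n\ge1$,
\[
\E|\hat m_n(X)-m(X)|^2\le a\,n^{-\frac{2}{2N+2}},\qquad\text{where}\quad a=C^2+(3+4RN)^{2N}\max\{2\sigma^2,B\}.
\]
\end{theorem}

\begin{proof}
Write $h=h_n$. Since $h\le1$, Lemma \ref{lem:round} partitions $\D$, and hence $S^*$, into at most $L=(3+4RN)^{2N}h^{-2N}$ cells of diameter at most $h$. On each cell $m$ varies by at most $Ch$, so $B<\infty$.

Condition on $\mathbf X$, and let $I=\{i\ge1:d_p(X_i,X)\le h\}$, so that $Z_0=|I|+1$. If $I$ is empty, the squared error is $m(X)^2\le B=B/Z_0$. Otherwise
\[
\hat m_n(X)-m(X)=\frac1{|I|}\sum_{i\in I}\big(m(X_i)-m(X)\big)+\frac1{|I|}\sum_{i\in I}\epsilon_i .
\]
The first average is determined by $\mathbf X$ and has absolute value at most $Ch$. The second has conditional mean zero and conditional variance at most $\sigma^2/|I|\le2\sigma^2/Z_0$. In both cases,
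\[
\E\big[\,|\hat m_n(X)-m(X)|^2\bigm|\mathbf X\big]\le C^2h^2+\frac{\max\{2\sigma^2,B\}}{Z_0}.
\]
Taking expectations and applying Lemma \ref{lem:count}, we obtain
\[
\E|\hat m_n(X)-m(X)|^2\le C^2h^2+\max\{2\sigma^2,B\}\,\frac{L}{n+1}\le a\,h^2,
\]
because $h^{-2N}/n=h^2=n^{-2/(2N+2)}$.
\end{proof}

\begin{remark}
Apart from the conditional moments of the errors, the proof uses only that $X_0,\dots,X_n$ are exchangeable. For example, take any fixed list of $n+1$ diagrams in $\D$, with independent centered errors of variance at most $\sigma^2$, and order it uniformly at random. The same bound then holds for the mean squared leave-one-out error in estimating $m$, averaged over the list. Here the neighbor counts need not be binomial.
\end{remark}

\appendix
\section{Additional Proofs}\label{sec:appendix}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Let $\omega(\delta)=\sup\{|m(x)-m(x')|:x,x'\in S^*,\ d(x,x')\le\delta\}$. As $m$ is continuous and $S^*$ is compact, $B<\infty$ and $\omega(\delta)\to0$ as $\delta\to0$. Define $Z_0$ as in Lemma \ref{lem:count} with $h=rh_n$, so that $T\ge b(Z_0-1)$, and condition on $\mathbf X$.

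If $T=0$, then $Z_0=1$ and the squared error is at most $B/Z_0$. If $T>0$, the weights $W_i=K_i/T$ are nonnegative and sum to $1$. Since $bZ_0\le1+T$ and $K_i\le\min\{1,T\}$, we have $bZ_0W_i\le K_i/T+K_i\le2$. Now
\[
\hat m_n(X)-m(X)=\sum_{i=1}^nW_i\big(m(X_i)-m(X)\big)+\sum_{i=1}^nW_i\epsilon_i .
\]
The first sum is determined by $\mathbf X$ and has absolute value at most $\omega(\rho h_n)$. The second is conditionally centered, with conditional variance at most $\sigma^2\max_iW_i\le2\sigma^2/(bZ_0)$. By Lemma \ref{lem:count},
\begin{equation}\label{eq:general}
\E|\hat m_n(X)-m(X)|^2\le\omega(\rho h_n)^2+\max\{2\sigma^2/b,\,B\}\,\frac{L}{n+1}
\end{equation}
whenever $S^*$ has a partition into at most $L$ cells of diameter at most $rh_n$. Assigning each point to the first ball that contains it in a smallest cover gives such a partition with $L=\mathcal C(S^*,rh_n/2)$. Both terms then tend to zero.
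\end{proof}

\begin{remark}
By \eqref{eq:general} and Lemma \ref{lem:round}, the rate in Theorem \ref{thm:rate} holds for every regular kernel, with a different constant. Also, Theorem \ref{thm:consistency} applies to every distribution on $\D$, because this space is compact. Indeed, by \eqref{eq:match} it is the union over $k+l\le N$ of continuous images of the compact sets $\{(s,t):-R\le s\le t\le R\}^k\times[-R,R]^l$.
\end{remark}

\begin{remark}
The statement of \cite[Theorem 4.3]{ANT} leaves $a$ unspecified, but its proof gives $a=C^2+(16R^2N)^N(2\sigma^2+B)$ for large $n$. Our argument recovers this value from a more economical partition. Tile the plane by $\ell^1$ balls of diameter $h/N$, each of area $h^2/(2N^2)$. Cut the triangle $\{-R\le s\le t\le R\}$, of area $2R^2$, along this tiling, and cut $[-R,R]\times\{\infty\}$ into $\lceil 2RN/h\rceil$ equal intervals. As $h\to0$, there are $G=(4+o(1))R^2N^2/h^2$ pieces in all. Two diagrams with equally many points in every piece are within distance $h$, by \eqref{eq:match}. Since $N!\ge(N/e)^N$ and $4e<16$, for small $h$ we may therefore take
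\[
L=\binom{G+N}{N}=(1+o(1))\frac{G^N}{N!}\le\Big(\frac{16R^2N}{h^2}\Big)^N .
\]
The proof of Theorem \ref{thm:rate} then gives $a=C^2+(16R^2N)^N\max\{2\sigma^2,B\}$ for large $n$.
\end{remark}

\end{document}
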